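# How Small Can a Smooth Parlay Market Maker Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

ParlayMarket (Rana, Nadkarni, Moshrefi and Viswanath, 2026) quotes all $2^M-1$ parlays on $M$ events from $O(M^2)$ shared parameters, updated by a gradient step after each trade. We determine how many parameters such a design needs under worst-case order flow. Our results cover every *smooth* market maker: one that accepts purchases and sales of any size, with charges and updates that are twice continuously differentiable in the state and the trade size.

First, the least number of parameters compatible with finite worst-case loss, at a fee of $\varepsilon$ per share, is exactly the affine $\varepsilon$-approximate rank of the payoff matrix. For parlays this is $2^{\Theta(\sqrt M)}$ at every fixed fee in $(0,1/2)$.

Second, suppose traders are honest and only correct mispricings of at least a fixed $\varepsilon\in(0,1/4)$, arriving in arbitrary order. Then $2^{\tilde\Theta(M^{1/3})}$ parameters are necessary and sufficient to learn their belief. The lower bound holds when that belief is an Ising model, or a Gaussian score model with a suitable known correlation matrix. Independent events need only $M$ parameters, while any fixed positive within-game correlation can force $2^{M^{\Omega(1)}}$.

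The lower bounds use no complexity assumption. The upper bounds count parameters and are not efficient algorithms.

## 1 Introduction

**Capital and state.** A parlay pays one dollar if all of its legs occur. Hanson's logarithmic market scoring rule (LMSR) [9], with liquidity $b$, prices every parlay on $M$ events and never loses more than $bM\ln2$. Its capital requirement is therefore small. Its state, however, has $2^M-1$ coordinates.

**The compression problem.** Rana, Nadkarni, Moshrefi and Viswanath [18] replace this state by a learned model. Their ParlayMarket holds a pairwise Ising distribution, treats each trade as a training example, and reprices all other contracts through internal "shadow trades". The same recipe applies to factor models, mixtures and neural networks. It raises a question that is independent of the architecture: how small can the shared model be if the market is to remain solvent and keep learning?

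**Why the usual theory does not answer it.** Shadow trades move prices that nobody has paid to move. The resulting mechanism need not have a cost function, and its state need not be a function of its inventory. The standard loss bounds then do not apply. In subsequent work, Moshrefi, Rana and Viswanath [15] name the characterization and prevention of loop attacks, and the design of fees, as open directions for their own parlay mechanism.

**Our contributions.** We answer the question for smooth market makers, defined in Section 3. Traders may buy or sell arbitrarily small amounts, and the order of arrival is worst-case. The table lists the number of parameters required, with $\varepsilon$, $\gamma$, $\rho$ and $k$ fixed.

| Objective | Setting | Parameters |
|---|---|---|
| Finite loss | Any finite contract family, fee $\varepsilon$ | Exactly the affine $\varepsilon$-rank |
| Finite loss | All parlays, $0<\varepsilon<1/2$ | $2^{\Theta(\sqrt M)}$ |
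| Finite loss | At most $k$ legs, $\varepsilon<1/2$ | $\Theta(M^r)$, where $r$ is the $\varepsilon$-approximate degree of $\mathrm{AND}_k$ |
| Finite loss | All parlays, fee a fraction $\gamma<1$ of the price, uniform opening law | $\Omega(2^M/\sqrt M)$ |
| Learning, $0<\varepsilon<1/4$ | All parlays; Ising, Gaussian or arbitrary beliefs | $2^{\tilde\Theta(M^{1/3})}$ |
| Learning, $0<\varepsilon<1/4$ | All parlays; Gaussian games of suitable size, known correlation $\rho\in(0,1)$ | $2^{\Omega(M^{\rho/60})}$ |
| Learning, $0<\varepsilon<1/4$ | All parlays; independent events | At most $M$ |

The first row is a sharp threshold. At the approximate rank, the LMSR loss bound $bM\ln 2$ is attainable with price impact at most $1/b$. With one parameter fewer, no amount of capital suffices.

The learning bounds show that the obstacle persists without manipulation and without misspecification. A Gaussian belief with known correlations is described by $M$ numbers, yet tracking it from parlay flow can take $2^{\Omega(M^{1/3})}$ parameters. We also show that, for suitable arrival rates, the training objective of [18] has local minima at which every traded parlay is mispriced by almost fifty cents.

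**Paper overview.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 examines two existing designs. Section 5 states and explains the results, and Section 6 describes their limits. Appendix A contains the proofs.

## 2 Background and Related Work

**Cost-function market makers.** Abernethy, Chen and Vaughan [2] derive convex cost functions from axioms that include path independence. The maker that attains our first bound is an exponential-family market [3] run on approximate payoffs. Our lower bounds assume neither path independence nor coherent prices. Extracting restrictions on price impact from the absence of profitable trading cycles goes back to Huberman and Stanzl [11]. Measuring a mechanism by a dimension, under a regularity condition, is in the tradition of Mount and Reiter [16].

**Combinatorial and parlay markets.** Exact LMSR pricing is #P-hard for conjunctions of two events [6]. Hossain, Wang and Yu [10] relate the time complexity of market operations to range queries. The loss guarantees of [18] and [15] assume informed, honest flow with restrictions on its distribution. We know of no earlier characterization of the state dimension needed by makers that charge fees and may be path dependent.

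**Matrix rank and gradient learning.** The approximate rank of the parlay payoff matrix is known, because this is the set-disjointness matrix [1, 5, 19, 21]. Klivans and Sherstov [14] used approximate rank to limit linear methods in agnostic learning. What is new in our loss bounds is that this rank exactly governs nonlinear market makers.

Our learning bound rests on a sign-rank estimate in the line of Forster [8] and Razborov and Sherstov [20], and uses Sherstov's pattern matrices [21]. Amplification by a gapped majority is due to Bouland et al. [4]. We need an adjustable gap, and give a direct proof by polynomial extrapolation. The matching construction adapts the decision-tree decomposition of Klivans and Servedio [13].

Karchmer and Malach [12] limit distribution-free gradient descent with bounded precision, using statistical queries. Our makers have unlimited precision. Yarotsky [22] traps underparameterized gradient flows with targets whose residual is orthogonal to the model's tangent space. We use the same orthogonality, but the target must lie in a prescribed small class and the error must be large.

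## 3 Model and Design Objectives

### 3.1 Market Setting

An outcome is a point $x\in\{0,1\}^M$. A contract family $\mathcal F$ is a finite set of contracts $S$ with payoffs $f_S(x)\in[0,1]$. The parlay on a nonempty set $S\subseteq[M]$ pays $f_S(x)=\prod_{i\in S}x_i$. We write $\mathcal F_k$ for the parlays with at most $k$ legs. A belief is a distribution $P$ on outcomes, and $P(S)=\mathbb E_Pf_S$.

### 3.2 Trader/Information Model

We use the two belief classes of [18].

**Gaussian scores.** For a correlation matrix $\Sigma$, the class $\mathcal G_\Sigma$ consists of the laws of
$$X_i=\mathbf 1[Y_i\le\kappa_i],\qquad Y\sim N(0,\Sigma),\quad \kappa\in\mathbb R^M.$$
These are the conditional laws in the Brownian score model, where $\Sigma$ stays fixed and news moves $\kappa$. We call $\Sigma$ a *$\rho$-block matrix* if the events are partitioned into games, with correlation $\rho$ within a game and $0$ across games.

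**Ising beliefs.** The class $\mathcal I$ consists of the laws proportional to $\exp(\sum_i\theta_ix_i+\sum_{i<j}W_{ij}x_ix_j)$.

The designer knows the class, including $\Sigma$.

### 3.3 Market Interface

A *smooth market maker with $d$ parameters* consists of an opening state $\varphi_0\in\mathbb R^d$ and, for each contract, two $C^2$ maps
$$U_S:\mathbb R^d\times\mathbb R\to\mathbb R^d,\qquad C_S:\mathbb R^d\times\mathbb R\to\mathbb R,$$
with $U_S(\varphi,0)=\varphi$ and $C_S(\varphi,0)=0$. Buying $a$ shares of $S$ at state $\varphi$ costs $C_S(\varphi,a)$ and moves the state to $U_S(\varphi,a)$. A negative $a$ is a sale, and $|a|$ is the volume of the trade.

The *quote* and the *response* of $S$ are
$$p_S(\varphi)=\partial_aC_S(\varphi,0),\qquad V_S(\varphi)=\partial_aU_S(\varphi,0).$$
A state is *reachable* if a finite sequence of trades leads to it from $\varphi_0$. We place no limit on computation or on the size of any derivative.

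### 3.4 Design Objectives

**Property 1: Solvency.** The maker is *solvent at fee $\varepsilon$* if its loss
$$\sum_t\Big(a_tf_{S_t}(x)-C_{S_t}(\varphi_{t-1},a_t)-\varepsilon|a_t|\Big)$$
is bounded above over all outcomes and all finite trade sequences from $\varphi_0$. Let $d_{\rm solv}(\mathcal F,\varepsilon)$ be the least dimension of such a maker.

**Property 2: Aggregation.** A trade $(S,a)$ at state $\varphi$ is *$(P,\varepsilon)$-corrective* if
$$\operatorname{sgn}(a)\big(P(S)-\partial_aC_S(\varphi,a')\big)\ge\varepsilon\quad\text{for all $a'$ between $0$ and $a$.}$$
Every share of such a trade is attractive on its own to someone who believes $P$. The maker *$\varepsilon$-aggregates* a class $\mathcal P$ if the following hold for each $P\in\mathcal P$.

- **(a)** Some reachable state quotes every contract within $\varepsilon$ of its value under $P$.
- **(b)** From each reachable state, sequences of $(P,\varepsilon)$-corrective trades have bounded total volume. The bound may depend on the state and on $P$.

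Condition (b) asks the maker to absorb news that arrives after trading has begun. If it fails, honest traders can inflict unbounded expected loss at any fee below $\varepsilon$. Let $d_{\rm agg}(\mathcal F,\mathcal P,\varepsilon)$ be the least dimension of a maker that $\varepsilon$-aggregates $\mathcal P$.

## 4 Baseline Designs

### 4.1 The Joint LMSR

The LMSR on all outcomes is smooth and is solvent without a fee. Its state records the net position in every parlay. A fee might allow the maker to forget part of that position, and Section 5 determines how much.

### 4.2 ParlayMarket

We consider ParlayMarket with exact marginals. Its state is an Ising parameter $\varphi$, opening at $0$, and $p=p_S(\varphi)$ is the model's probability of $S$. A trade executes against a binary LMSR, so
$$C_S(\varphi,a)=b\ln(1-p+pe^{a/b}).$$
The final marginal price $\hat p=\partial_aC_S(\varphi,a)$ becomes the target of a cross-entropy step,
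$$U_S(\varphi,a)=\varphi+\eta\,\frac{\hat p-p}{p(1-p)}\,\nabla p_S(\varphi),$$
after which all books are reset to the new marginals. This maker is smooth. Its responses are $V_S=(\eta/b)\operatorname{Cov}_\varphi(T,f_S)$, where $T$ lists the monomials of degree one and two.

**A loop attack.** Choose three events. Buy one share of each, sell two shares of each pair, and buy four shares of the triple. This portfolio $u$ has 13 shares, has opening price $1/2$, and pays $x_1\oplus x_2\oplus x_3$. Under the uniform law, this parity is uncorrelated with $T$. Hence $\sum_Su_SV_S(0)=0$.

The responses span the state space, because $\operatorname{Cov}_0(T,T)$ is nonsingular. The implicit function theorem therefore gives trade sizes $\delta u+O(\delta^2)$, one trade per contract, that return the state exactly to $0$. Whenever the parity is odd, each repetition of this loop costs the maker
$$\delta\big(\tfrac12-13\varepsilon\big)+O(\delta^2).$$
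Thus ParlayMarket is insolvent for every $M\ge3$ and every fee below $1/26$.

## 5 The Dimension of a Market Maker

### 5.1 Invisible Portfolios

Call $u\in\mathbb R^{\mathcal F}$ *invisible at $\varphi$* if $\sum_Su_SV_S(\varphi)=0$. A general maker may admit no exact loop, but an invisible portfolio can still be accumulated in any quantity.

**Lemma 1 (Accumulation).** *Let $u$ be invisible at $\varphi$, and fix $H>0$. Starting at $\varphi$, perform $n$ rounds, each trading $Hu_S/n$ shares of every contract $S$ in a fixed order. All states visited are within $O(1/n)$ of $\varphi$. The total charge tends to $H\sum_Su_Sp_S(\varphi)$ as $n\to\infty$.*

Both lower bounds follow by finding an invisible portfolio that somebody wants to hold.

### 5.2 Loss Bounds

The *affine $\varepsilon$-rank* $\operatorname{rk}_\varepsilon(\mathcal F)$ is the least $d$ for which there are $c_S\in\mathbb R$ and $v_S,T(x)\in\mathbb R^d$ with
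$$|f_S(x)-c_S-\langle v_S,T(x)\rangle|\le\varepsilon\qquad\text{for all }S,x.\tag{1}$$
It differs from the usual approximate rank by at most one.

**Theorem 2 (Solvency dimension).** *For every contract family and every $\varepsilon\in[0,1/2]$,*
$$d_{\rm solv}(\mathcal F,\varepsilon)=\operatorname{rk}_\varepsilon(\mathcal F).$$
*For each $b>0$, this dimension is attained by a cost-function maker with loss at most $bM\ln2$ and price impact $0\le\partial_a^2C_S\le1/b$.*

Nonlinear updates and path dependence therefore save no parameters at all.

Let $E_D(k)$ be the least uniform error with which a polynomial of degree at most $D$ approximates $\mathrm{AND}_k$ on $\{0,1\}^k$.

**Theorem 3 (Solvency for parlays).**

1. *For fixed $\varepsilon\in(0,1/2)$, $d_{\rm solv}(\mathcal F_M,\varepsilon)=2^{\Theta(\sqrt M)}$.*
2. *For fixed $k$ and $\varepsilon\in[0,1/2)$, $d_{\rm solv}(\mathcal F_k,\varepsilon)=\Theta(M^r)$, where $r=\min\{D:E_D(k)\le\varepsilon\}$.*
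3. *Suppose a smooth maker for $\mathcal F_M$ opens at quotes $2^{-|S|}$, and its fee per share is $\gamma|p_S(\varphi)|$ with $0\le\gamma<1$. If its loss is bounded, then $d\ge(1-\gamma^2)\binom M{\lceil M/2\rceil}$.*

**The fee that a quadratic state requires.** We have $E_2(3)=1/8$ and $E_2(10)=1/3$. As $M$ grows, $O(M^2)$ parameters therefore support three-leg parlays exactly when the fee is at least 12.5 cents per one-dollar share. For ten legs, the longest parlays in the data of [18], the threshold is a third of a dollar.

At these fees an Ising state does suffice. Its update should add a multiple of the coefficient vector of the best quadratic approximation to the traded payoff.

### 5.3 Learning from Informed Flow

The attacker in Theorem 2 may accept losing trades in order to hide winning ones. Honest traders never do. Restricting to them lowers the exponent from $1/2$ to $1/3$.

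**Theorem 4 (Aggregation dimension).** *Fix $\varepsilon\in(0,1/4)$. All constants below depend only on $\varepsilon$.*

1. *Let $k\le M$ be sufficiently large. For $\mathcal P=\mathcal I$, and also for $\mathcal P=\mathcal G_\Sigma$ with a suitable nonsingular block matrix $\Sigma$,*
$$\log d_{\rm agg}(\mathcal F_k,\mathcal P,\varepsilon)=\Omega\Big(\min\big\{k,\;k^{1/3}\log(2M/k)\big\}\Big).$$
2. *Let $\rho\in(0,1)$, with $M^\rho$ sufficiently large. There is a $\rho$-block matrix $\Sigma$ with*
$$\log d_{\rm agg}(\mathcal F_M,\mathcal G_\Sigma,\varepsilon)=\Omega(M^{\rho/60}).$$
3. *For every class $\mathcal P$, $\log d_{\rm agg}(\mathcal F_M,\mathcal P,\varepsilon)=O(M^{1/3}\log M)$. For independent events, $d_{\rm agg}(\mathcal F_M,\mathcal G_{\rm Id},\varepsilon)\le M$.*

With $k=M$, parts 1 and 3 match up to a logarithm in the exponent. Part 1 rules out polynomially many parameters as soon as $k/\log M\to\infty$. Part 2 includes $\rho=0.3$, the correlation used in the simulations of [18], although our instance has many games.

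**Hidden news.** The lower bounds come from news whose corrective trades cancel inside the maker.

**Definition 5.** A class $\mathcal P$ *$\gamma$-hides from dimension $d$* on $\mathcal F$ if there are $\mathcal S\subseteq\mathcal F$ and $P_0\in\mathcal P$ with the following two properties. First, $P_0(S)=1/2$ for all $S\in\mathcal S$. Second, for any vectors $(v_S)_{S\in\mathcal S}$ in $\mathbb R^d$, there are $P\in\mathcal P$ and a nonzero $u\in\mathbb R^{\mathcal S}$ such that
$$\sum_Su_Sv_S=0,\qquad u_S>0\Rightarrow P(S)>1-\gamma,\qquad u_S<0\Rightarrow P(S)<\gamma.$$

**Proposition 6 (Hidden news).** *Fix $\gamma\in(0,1/2)$. In the settings of parts 1 and 2 of Theorem 4, with constants and $\Sigma$ now chosen according to $\gamma$, the class $\gamma$-hides from every dimension $d$ satisfying, respectively,*
$$\log d\le c\min\{k,\;k^{1/3}\log(2M/k)\}\qquad\text{and}\qquad\log d\le cM^{\rho/60},$$
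*for some $c=c(\gamma)>0$.*

In the construction, the move from $P_0$ to $P$ changes each base probability by $o(1)$. The news is large only in parlays with many legs.

**Rational prices.** The upper bound approximates the *value* of a parlay by a ratio of polynomials. Solvency, by contrast, required a linear approximation of its *payoff*.

**Lemma 7 (Rational approximation).** *For every belief $P$ and every $\gamma\in(0,1)$, there are polynomials $A,B$ in the indicator vector of $S$, of degree $O_\gamma(M^{1/3})$, such that $B(S)>0$ and $|A(S)/B(S)-P(S)|\le\gamma$ for every parlay $S$.*

The maker in part 3 keeps exponential weights on finitely many such ratios. It chooses prices that keep the total weight constant, and each corrective trade increases the weight of an accurate ratio.

### 5.4 Parlay Trades and Spurious Minima

Suppose informed traders arrive independently at rates $\lambda_S$ and report their full target price. The mean update in [18] is then a gradient step on
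$$\mathcal L(\varphi)=\sum_S\lambda_S\,\mathrm{CE}\big(P(S),p_S(\varphi)\big),$$
where $\mathrm{CE}$ is binary cross-entropy. The next result concerns this objective itself, so it does not depend on small trades or on the optimizer.

**Theorem 8 (Spurious minima).** *Let $\gamma\in(0,1/4)$, and suppose $\mathcal P$ $\gamma$-hides from dimension $d+d^2$ using the subfamily $\mathcal S$. Let $p:\mathbb R^d\to(0,1)^{\mathcal F}$ be any $C^2$ pricing model, and put*
$$O=\{\varphi:|p_S(\varphi)-\tfrac12|<\gamma\text{ for all }S\in\mathcal S\}.$$
*For every $\varphi$ in an open dense subset of $O$, there are $P\in\mathcal P$ and a probability vector $\lambda$ supported in $\mathcal S$ such that $\varphi$ is a local minimum of $\mathcal L$, and*
$$|p_S(\varphi)-P(S)|>\tfrac12-2\gamma\qquad\text{whenever }\lambda_S>0.$$

For large $M$, Proposition 6 lets us apply this to ParlayMarket with $\mathcal P=\mathcal I$. The set $O$ is nonempty because $P_0$ is an Ising law. The belief $P$ is also an Ising law, so the global minimum has no pricing error. The local convergence analysis of [18] therefore has no global counterpart for arbitrary arrival rates, even when the model is correctly specified.

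## 6 Conclusion and limitations

A smooth market maker for all parlays needs $2^{\Theta(\sqrt M)}$ parameters to remain solvent at a fixed fee. It needs $2^{\tilde\Theta(M^{1/3})}$ to learn from honest traders arriving in arbitrary order. A smaller design must restrict the contracts, the beliefs or the flow, or else give up smoothness.

Smoothness is a real restriction. It excludes updates that depend on $|a|$, such as volume counters, and it excludes storing a list of trades. For example, a maker that accepts only whole shares can run the joint LMSR from such a list. If it restarts whenever its fees have covered $bM\ln2$, it is solvent with polynomial memory, at the cost of intractable pricing. The dimension needed by piecewise smooth makers remains open.

Our lower bounds use two-sided trading and worst-case flow. They say nothing against guarantees for uniformly random arrivals. The general maker in Theorem 4(3) need not quote coherent prices, and its volume bound is finite but very large. We do not know whether $2^{\tilde O(M^{1/3})}$ parameters allow coherent prices with polynomial expected loss at constant liquidity.

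## A Mathematical Proofs

### A.1 Proof for Subsection 5.1

**Proof of Lemma 1.** Let $\Gamma(\varphi',\delta)$ be the state reached from $\varphi'$ after one round with sizes $\delta u_S$. This map is $C^2$, and
$$\Gamma(\varphi',0)=\varphi',\qquad\partial_\delta\Gamma(\varphi',0)=\sum_Su_SV_S(\varphi').$$
The last expression is locally Lipschitz and vanishes at $\varphi$. Hence there is a constant $L$ such that, for $\|\varphi'-\varphi\|\le1$ and $0\le\delta\le1$,
$$\|\Gamma(\varphi',\delta)-\varphi\|\le(1+L\delta)\|\varphi'-\varphi\|+L\delta^2.$$

Take $\delta=H/n$, with $n$ large enough that $\delta e^{LH}\le1$. By induction, the distance from $\varphi$ after $j\le n$ rounds is at most $\delta((1+L\delta)^j-1)\le\delta e^{LH}$. Within a round the state moves by a further $O(\delta)$. Each trade therefore costs $\delta u_Sp_S(\varphi)+O(\delta^2)$, and summing proves the claim. ∎

### A.2 Proofs for Subsection 5.2

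**Proof of Theorem 2.** *Lower bound.* We allow any continuous nonnegative fee $\varepsilon_S(\varphi)$ per share. Evaluate fees, quotes and responses at $\varphi_0$, and let
$$W=\{(\langle V_S,t\rangle)_S:t\in\mathbb R^d\}.$$
Suppose that for some outcome $x$, the vector $(f_S(x)-p_S)_S$ lies outside the closed convex set $W+\prod_S[-\varepsilon_S,\varepsilon_S]$. Separation gives $u\perp W$ with
$$\sum_Su_S(f_S(x)-p_S)-\sum_S\varepsilon_S|u_S|>0.$$
This $u$ is invisible at $\varphi_0$. By Lemma 1, the loss at $x$ can be made arbitrarily close to $H$ times this positive number, for any $H$.

Bounded loss therefore implies that each $x$ has a vector $T(x)\in\mathbb R^d$ with
$$|f_S(x)-p_S-\langle V_S,T(x)\rangle|\le\varepsilon_S\qquad\text{for all }S.\tag{2}$$
For a constant fee, this is (1).

*Upper bound.* Given (1), put $\tilde f_S(x)=c_S+\langle v_S,T(x)\rangle$ and $Z(\varphi)=\sum_xe^{\langle\varphi,T(x)\rangle}$. Open at $0$ and define
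$$U_S(\varphi,a)=\varphi+\frac{av_S}b,\qquad C_S(\varphi,a)=ac_S+b\ln\frac{Z(\varphi+av_S/b)}{Z(\varphi)}.$$
Since $af_S(x)-\varepsilon|a|\le a\tilde f_S(x)$, a trade sequence ending at $\varphi$ loses at most
$$b\langle\varphi,T(x)\rangle-b\ln Z(\varphi)+b\ln Z(0)\le bM\ln2.$$
Finally, $b\,\partial_a^2C_S$ is a variance of $\tilde f_S$. That function takes values in $[-1/2,3/2]$, so the variance is at most $1$. ∎

The next two lemmas are standard tools, from [17] and [21] respectively. We prove the forms that we need. Negating the inputs shows that $E_D(k)$ is also the best error for the function $\mathbf 1[z=0]$ on $\{0,1\}^k$.

**Lemma 9.** $E_D(k)\ge\frac12-3D^2/k$.

*Proof.* We may assume $D^2\le k/2$. Write $E=E_D(k)\le1/2$. Symmetrization gives a univariate polynomial $q$ of degree at most $D$ with $|q(0)-1|\le E$ and $|q(t)|\le E$ for $t=1,\dots,k$. Let $L=\max_{[0,k]}|q'|$, so that $|q|\le(3+L)/2$ on $[0,k]$. Markov's polynomial inequality [7] gives $L\le(2D^2/k)(3+L)/2$, and hence $L\le6D^2/k$. The claim follows from $1-2E\le q(0)-q(1)\le L$. ∎

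**Common notation.** Fix integers $N,g\ge1$.

- A *slot* is a triple $(i,j,c)\in[N]\times[g]\times\{0,1\}$, and $i$ is its position.
- A *ticket* $\tau=(s,w)\in[g]^N\times\{0,1\}^N$ selects the $N$ slots $(i,s_i,w_i)$.
- A *scenario* $y\in\{0,1\}^{N\times g}$ *marks* the slots $(i,j,c)$ with $c\ne y_{ij}$.

The vector $z(y,\tau)=(y_{i,s_i}\oplus w_i)_{i\le N}$ records which selected slots are marked. Expectations over $y$ and $\tau$ are uniform and independent, so $z(y,\tau)$ is uniform.

**Lemma 10.** *Let $R(y,\tau)=\langle\alpha_y,\beta_\tau\rangle$ and $r(z)=\mathbb E[R\mid z(y,\tau)=z]$. For every $D\ge0$ there is a polynomial $q$ of degree at most $D$ with*
$$\|r-q\|_\infty\le g^{-(D+1)/2}\big(\mathbb E\|\alpha_y\|^2\;\mathbb E\|\beta_\tau\|^2\big)^{1/2}.$$

*Proof.* Take Fourier transforms of $\alpha$ in $y$, and of $\beta_{(s,w)}$ in $w$. For $I\subseteq[N]$, put $s_I=\{(i,s_i):i\in I\}$. Then
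$$\hat r(I)=\mathbb E_s\langle\hat\alpha(s_I),\hat\beta_s(I)\rangle.$$
The set $s_I$ determines $I$, and each of its values has probability $g^{-|I|}$. Parseval's identity gives
$$\sum_{|I|>D}\mathbb E_s\|\hat\alpha(s_I)\|^2\le g^{-(D+1)}\mathbb E\|\alpha_y\|^2,\qquad\sum_I\mathbb E_s\|\hat\beta_s(I)\|^2=\mathbb E\|\beta_\tau\|^2.$$
By Cauchy–Schwarz, $\sum_{|I|>D}|\hat r(I)|$ is at most the stated bound. Take $q$ to be the Fourier truncation of $r$. ∎

**Proof of Theorem 3.** Suppose $2gN\le M$ and all $N$-leg parlays are listed. Assign one event to each slot. Each ticket is then a parlay, and each scenario gives the outcome in which exactly the marked events fail. The payoff is $\mathbf 1[z(y,\tau)=0]$.

A representation (1) in dimension $d$ approximates this payoff by a matrix $R$ of rank at most $d+1$, with entries bounded by $3/2$. Expand its rows in an orthonormal basis of their span in $L^2(\tau)$. This gives $R=\langle\alpha_y,\beta_\tau\rangle$ with $\|\alpha_y\|\le3/2$ and $\mathbb E\|\beta_\tau\|^2\le d+1$. Since $r$ is within $\varepsilon$ of $\mathbf 1[z=0]$, Lemma 10 yields
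$$E_D(N)\le\varepsilon+\tfrac32\sqrt{d+1}\;g^{-(D+1)/2}.\tag{3}$$

*Part 1.* Take $g=2$, $N=\lfloor M/4\rfloor$ and $D=\lfloor\sqrt{(1/2-\varepsilon)N/6}\rfloor$. Lemma 9 gives $E_D(N)-\varepsilon\ge(1/2-\varepsilon)/2$, so (3) gives $d=2^{\Omega(\sqrt M)}$.

For the upper bound, $f_S(x)=1$ exactly when $S$ is disjoint from $\{i:x_i=0\}$. For every fixed positive error, disjointness has a quantum protocol with $O(\sqrt M)$ qubits and no prior entanglement [1]. The matrix of acceptance probabilities of such a protocol with $c$ qubits has rank $2^{O(c)}$ [5]. Now apply Theorem 2.

*Part 2.* Take $N=k$, $g=\lfloor M/(2k)\rfloor$ and $D=r-1$ in (3). Since $E_{r-1}(k)>\varepsilon$, we obtain $d=\Omega(M^r)$. Conversely, every payoff in $\mathcal F_k$ is within $\varepsilon$ of a polynomial of degree at most $r$. So (1) holds with $T(x)$ listing the monomials of degrees $1,\dots,r$.

*Part 3.* Put $k=\lceil M/2\rceil$. For $|S|=k$, multiply (2) by $2^k$, which makes its right side $\gamma$. Project onto Fourier level $k$ in $L^2(\{0,1\}^M)$. The function $2^kf_S$ projects to $\pm\chi_S$, the parity character of $S$. The $d$ coordinates of $T$ project into a space $W'$ of dimension at most $d$. Each $\chi_S$ is thus within distance $\gamma$ of $W'$. By orthonormality,
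$$d\ge\sum_{|S|=k}\|\mathrm{Proj}_{W'}\chi_S\|^2\ge(1-\gamma^2)\binom Mk.\qquad∎$$

**The two numerical thresholds.** After symmetrization, let $t$ count the failed legs. The weights $(1,-3,3,-1)$ at $t=0,1,2,3$ annihilate quadratics, so $E_2(3)\ge1/8$. The polynomial $(t-2)^2/4-1/8$ attains this. The weights $(18,-25,9,-2)$ at $t=0,1,5,10$ likewise give $E_2(10)\ge18/54=1/3$, attained by $(t-5)(t-6)/30-1/3$.

### A.3 Proofs for Subsection 5.3: Lower Bounds

Fix integers $K\ge3$ and $D\ge1$, and integers
$$n=72KD^2,\qquad m\ge KD\log_2(96K),\qquad N=mn.\tag{4}$$
Split the $N$ positions into $m$ blocks of size $n$. Let $h(z)$ count the blocks on which $z$ is nonzero. Call $z$ *light* if $h(z)\le m/K$, and *heavy* if $h(z)\ge m/2$. A ticket is light or heavy for $y$ according to $z(y,\tau)$.

We use two published facts.

- **Forster's theorem [8].** Suppose a finite family of at least $d$ vectors in $\mathbb R^d$ has every $d$ members linearly independent. After an invertible linear map and rescaling to unit length, the family satisfies $\mathbb E\,\beta\beta^{\top}=\mathrm{Id}/d$.
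- **Chebyshev's growth bound [7].** If $Q$ has degree at most $D$ and $0<\delta\le1$, then $|Q(1)|\le(4/\delta)^D\max_{[0,\delta]}|Q|$.

**Lemma 11 (Cancellation).** *Suppose that*
$$\frac1d>3\Big(\frac{48K}{\sqrt g}\Big)^D+2^{-N/4}.\tag{5}$$
*For any vectors $v_\tau\in\mathbb R^d$, there are a scenario $y$ and a nonzero $u$ with $\sum_\tau u_\tau v_\tau=0$, such that $u$ is positive only on light tickets and negative only on heavy tickets.*

*Proof.* Suppose not. For each $y$, the origin is then outside the convex hull of $\{v_\tau:\tau\text{ light}\}\cup\{-v_\tau:\tau\text{ heavy}\}$. So some $\alpha_y$ has positive inner product with every light $v_\tau$ and negative inner product with every heavy $v_\tau$.

*Step 1: normalization.* These finitely many inequalities are strict, so we may perturb the $v_\tau$ into general position. By (5), there are more than $d$ tickets. Apply Forster's theorem, apply the inverse transpose to the $\alpha_y$, and normalize them. We obtain unit vectors for which $R(y,\tau)=\langle\alpha_y,\beta_\tau\rangle$ has the same signs on light and heavy tickets, with
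$$|R|\le1,\qquad\mathbb ER^2=1/d.$$

Define $r$ as in Lemma 10. It is positive on light points and negative on heavy points. For heavy $z$, all the averaged entries have one sign, so $\mathbb E[|R|\mid z]=|r(z)|$. A uniform $z$ fails to be heavy with probability at most $2^m2^{-nm/2}\le2^{-N/4}$. Therefore
$$1/d\le\mathbb E|R|\le\|r\|_\infty+2^{-N/4}.\tag{6}$$
Lemma 10 also gives a polynomial $q$ of degree at most $D$ with $\|r-q\|_\infty\le\xi:=g^{-D/2}$.

*Step 2: two distributions on a block.* Put $\delta=1/(12K)$. By linear programming duality, there is a function $\psi$ on $\{0,1\}^n$ that is orthogonal to all polynomials of degree at most $D$ and has $\|\psi\|_1=1$ and $\psi(0)=E_D(n)$. Its positive and negative parts give distributions $\mu_0=2\psi^+$ and $\mu_1=2\psi^-$. They have the same moments up to degree $D$. By Lemma 9,
$$\mu_0(0)\ge1-6D^2/n=1-\delta,\qquad\mu_1(0)=0.$$

*Step 3: extrapolation.* Choose $z^*$ with $|r(z^*)|=\|r\|_\infty$. For $c\in\{0,1\}$ and $t\in[0,1]$, let $\nu_{c,t}$ draw the blocks independently. Each block is copied from $z^*$ with probability $t$, and is otherwise drawn from $\mu_c$.

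A monomial of $q$ touches at most $D$ blocks, and its expectation factors over them. Each factor is affine in $t$ and does not depend on $c$. Hence
$$Q(t):=\mathbb E_{\nu_{0,t}}q=\mathbb E_{\nu_{1,t}}q$$
is a polynomial of degree at most $D$, and $Q(1)=q(z^*)$.

Let $t\le\delta$. Under $\nu_{0,t}$, each block is nonzero with probability at most $1/(6K)$. Under $\nu_{1,t}$, each block is zero with probability at most $1/(6K)$. In either case, the Chernoff bound shows that at least $m/K$ such blocks occur with probability at most $(e/6)^{m/K}\le2^{-m/K}$.

Apart from this probability, $\nu_{0,t}$ produces a light point and $\nu_{1,t}$ produces a heavy point. The first fact bounds $Q(t)$ from below and the second bounds it from above:
$$|Q(t)|\le\xi+2^{-m/K}\|r\|_\infty\qquad(0\le t\le\delta).$$
By (4), $2^{-m/K}\le(96K)^{-D}$. Chebyshev's bound now gives
$$\|r\|_\infty\le\xi+|Q(1)|\le\xi+(48K)^D\xi+\tfrac12\|r\|_\infty.$$
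Thus $\|r\|_\infty\le3(48K)^D\xi$. Together with (6), this contradicts (5). ∎

**Proof of Proposition 6.** Put $\Lambda=2\ln(2/\gamma)$. We assign $\ell$ distinct events to each slot, and the events of one block form a game. Any remaining events form one more independent game, with the same law throughout. A ticket $\tau$ gives the parlay $S_\tau$ on all events in its slots. These parlays form $\mathcal S$.

Each $S_\tau$ has $\ell n$ legs in each of the $m$ games. With a block matrix and equal thresholds, all $S_\tau$ therefore have the same value. By continuity, some threshold makes that value $1/2$, which defines $P_0$. In the Ising case, take independent events with a suitable common probability.

By Lemma 11, it remains to verify (5) and to construct beliefs $P_y$ such that
$$P_y(S_\tau)>1-\gamma\ \text{ for light }\tau,\qquad P_y(S_\tau)<\gamma\ \text{ for heavy }\tau.\tag{7}$$

*Setting 1.* Take $\ell=1$, $K=\lceil2\Lambda/\gamma\rceil$ and $m=\lceil K\log_2(96K)\rceil D$. Let $D$ be the largest integer for which $N\le k/(2(48K)^4)$, and put $g=\lfloor M/(2N)\rfloor$. Then
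$$D=\Theta(k^{1/3}),\qquad N=\Theta(k),\qquad g\ge\max\{(48K)^4,\,2M/k\}.$$
The right side of (5) is at most $3g^{-D/4}+2^{-N/4}$. So (5) holds in the claimed range of $d$.

Consider first a limiting law with independent games. Unmarked events occur surely. In each game, the marked events all fail together with probability $\Lambda/m$, and otherwise all occur. The value of $S_\tau$ is $(1-\Lambda/m)^{h(z(y,\tau))}$. For light tickets this is at least $1-\Lambda/K\ge1-\gamma/2$. For heavy tickets it is at most $e^{-\Lambda/2}=\gamma/2$.

This law is a limit of Gaussian beliefs. Give each marked event failure probability $\Lambda/m$, send the unmarked thresholds to infinity, and let the within-game correlation tend to $1$.

It is also a limit of Ising beliefs. In each game choose one marked event $i_0$, use the exponent
$$J\sum_{i\text{ unmarked}}x_i-J\sum_{i<j\text{ marked}}(x_i-x_j)^2+x_{i_0}\ln(m/\Lambda-1),$$
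and let $J\to\infty$.

There are finitely many pairs $(y,\tau)$. Hence (7) holds sufficiently close to either limit, and one nonsingular $\Sigma$ serves for all $y$.

*Setting 2.* Take
$$D=\lfloor M^{\rho/60}\rfloor,\qquad K=D^6,\qquad m=D^8,\qquad n=72D^8,\qquad g=(96K)^2.$$
For large $D$, (4) holds, and (5) holds whenever $d<2^{D-2}$.

Write $\bar\Phi$ for the standard normal upper tail, and put
$$\Delta=\sqrt{2\rho\ln D},\qquad a=\frac{11\ln D}{\Delta},\qquad\ell=\lceil1/\bar\Phi(a)\rceil.$$
Then $1\le\ell\bar\Phi(a)\le2$ and $a^2/2=30.25\ln D/\rho$. Since $\ln\ell\le a^2/2+O(a)$, we have $\ell\le D^{31/\rho}$ for large $D$, uniformly in $\rho$. The number of events used is $2gN\ell=O(D^{28}\ell)$, which for large $D$ is at most $D^{60/\rho}\le M$.

Within a game, write $Y_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\zeta_i$ with independent standard normals. Let $F(t)=\Pr[\max_{i\le t}Y_i>\kappa]$, and choose $\kappa$ so that $F(\ell)=\Lambda/m$. Marked events receive threshold $\kappa$. For now, unmarked events receive threshold $+\infty$.

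Put $\omega=(\kappa-\sqrt{1-\rho}\,a)/\sqrt\rho$. A failure occurs if $Z>\omega$ and some $\zeta_i>a$. Hence $F(\ell)\ge(1-1/e)\bar\Phi(\omega)$, and so $\bar\Phi(\omega)\le2\Lambda/m$.

No failure occurs if $Z\le\omega-\Delta/\sqrt\rho$ and every $\zeta_i\le a+\Delta$. We use the bounds
$$\bar\Phi(a+\Delta)\le e^{-a\Delta}\bar\Phi(a),\qquad\bar\Phi(\omega-s)=\mathbb E\big[\mathbf 1_{Z>\omega}\,e^{sZ-s^2/2}\big]\le\sqrt{\bar\Phi(\omega)}\;e^{s^2/2}.$$
The first follows by shifting the density and the second by Cauchy–Schwarz. They give
$$F(\ell n)\le2ne^{-a\Delta}+\sqrt{2\Lambda/m}\;e^{\Delta^2/(2\rho)}=(144+\sqrt{2\Lambda})D^{-3}.$$

A light ticket has marked legs in at most $m/K=D^2$ games, with at most $\ell n$ in each. It fails with probability at most $D^2F(\ell n)$, which is at most $\gamma/2$ for large $D$. A heavy ticket has at least $\ell$ marked legs in each of at least $m/2$ games. Its value is at most $(1-\Lambda/m)^{m/2}\le\gamma/2$. Sufficiently large finite thresholds for the unmarked events now give (7). ∎

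**Proof of Theorem 4, parts 1 and 2.** Put $\gamma=1/2-2\varepsilon$. Suppose a maker $\varepsilon$-aggregates $\mathcal P$ in a dimension from which $\mathcal P$ $\gamma$-hides.

By Property 2(a) for $P_0$, some reachable state $\varphi$ has $|p_S(\varphi)-1/2|\le\varepsilon$ on $\mathcal S$. Apply Definition 5 to $v_S=V_S(\varphi)$. We obtain $P\in\mathcal P$ and a nonzero invisible portfolio $u$ with
$$\operatorname{sgn}(u_S)\big(P(S)-p_S(\varphi)\big)>\varepsilon\qquad\text{whenever }u_S\ne0.$$
Fix any $H$. By continuity, all the nonzero trades in Lemma 1 are $(P,\varepsilon)$-corrective once the number of rounds is large enough. Their total volume is $H\|u\|_1$, contradicting Property 2(b). Proposition 6 completes the proof. ∎

### A.4 Proofs for Subsection 5.3: Upper Bounds

**Proof of Lemma 7.** Put $t=M^{2/3}$, and let $Y(x)=\{i:x_i=0\}$. We build a decision tree whose queries ask whether $i\in S$.

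At a node, let $I$ be the events found to be in $S$, and $J$ those found to be outside it. Call $x$ *alive* if $Y(x)\cap I=\emptyset$. Call it *wide* if it is alive and $|Y(x)\setminus J|>t$. Stop when the wide outcomes have $P$-mass at most $\gamma/3$. Otherwise, by averaging, some unqueried $i$ belongs to $Y(x)$ for at least a $t/M$ fraction of the wide mass. Query that $i$.

The wide mass never increases along a path. Each positive answer multiplies it by at most $1-t/M$. Every leaf therefore has $|I|\le1+M^{1/3}\ln(3/\gamma)$.

If $S$ reaches a given leaf, then
$$P(S)=\sum_{x\text{ alive}}P(\{x\})\,\mathbf 1[S\cap(Y(x)\setminus J)=\emptyset].$$
Discard the wide outcomes. Each remaining indicator is an AND of at most $t$ literals, and so has a $\gamma/3$-approximation of degree $O_\gamma(\sqrt t)$ [17]. Each leaf $j$ thus has a polynomial $q_j$ of degree $O_\gamma(M^{1/3})$ that is within $2\gamma/3$ of $P(S)$ on all sets reaching it.

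Number the leaves in depth-first order, visiting positive answers first. The leaf reached by $S$ is the first $j$ with $I_j\subseteq S$. Indeed, the path to any earlier leaf answers positively at a node where $S$ answers negatively. For $\delta>0$, define
$$B(S)=\sum_j\delta^j\,\mathbf 1[I_j\subseteq S],\qquad A(S)=\sum_j\delta^j\,\mathbf 1[I_j\subseteq S]\,q_j(S).$$
These polynomials have degree $O_\gamma(M^{1/3})$, and $B(S)>0$. As $\delta\to0$, their ratio tends to $q_j(S)$ for the leaf $j$ reached by $S$. A sufficiently small $\delta$ proves the lemma. ∎

**Proof of Theorem 4, part 3.** In both constructions we specify smooth quotes $p_S$ and bounded smooth vector fields $V_S$. We let $U_S(\varphi,a)$ be the time-$a$ flow of $V_S$, and set
$$C_S(\varphi,a)=\int_0^ap_S(U_S(\varphi,a'))\,da'.$$

It suffices to bound the volume of $(P,\varepsilon/2)$-corrective sequences from every state. Property 2(b) then follows immediately. For Property 2(a), such sequences from $\varphi_0$ stay in a bounded set, because the fields are bounded. By uniform continuity, whenever a quote in that set is wrong by more than $\varepsilon$, a $(P,\varepsilon/2)$-corrective trade of a fixed positive size is available. Only finitely many such trades can be made, so an accurate state is reached.

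*Arbitrary beliefs.* Take finitely many beliefs such that every belief is within $\varepsilon/8$ of one of them on all parlays. Apply Lemma 7 to each, with $\gamma=\varepsilon/8$. This gives pairs $(A_j,B_j)$ of degree at most $D=O_\varepsilon(M^{1/3})$.

Let $\psi(S)$ list the multilinear monomials of degree at most $D$ in the indicator vector of $S$. Let $c_j$ be the concatenated coefficient vectors of $A_j$ and $B_j$. The state has the dimension of $c_j$, which is $2^{O(M^{1/3}\log M)}$. Define
$$w_j=e^{\langle\varphi,c_j\rangle},\qquad p_S=\frac{\sum_jw_jA_j(S)}{\sum_jw_jB_j(S)},\qquad V_S=\big(\psi(S),\,-p_S\psi(S)\big).$$
The quote is a weighted average of the numbers $A_j(S)/B_j(S)$, so $V_S$ is bounded. Along its flow,
$$\frac{d}{da}\ln w_j=A_j(S)-p_SB_j(S),\qquad\text{and hence}\qquad\frac{d}{da}\sum_jw_j=0.$$

Given $P$, choose $j$ with $|A_j/B_j-P|\le\varepsilon/4$ on all parlays. During any $(P,\varepsilon/2)$-corrective purchase or sale, $\ln w_j$ increases by at least $(\varepsilon/4)\min_SB_j(S)>0$ per unit of volume. Since $w_j$ never exceeds the constant total weight, the volume is bounded.

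*Independent events.* Let $\sigma(t)=1/(1+e^{-t})$. Take $\varphi\in\mathbb R^M$, $p_S=\prod_{i\in S}\sigma(\varphi_i)$, and let $V_S$ be the indicator vector of $S$. Every $P\in\mathcal G_{\rm Id}$ has $P(S)=p_S(\varphi^*)$ for some $\varphi^*$. The potential
$$G(\varphi)=\sum_i\int_{\varphi_i^*}^{\varphi_i}\ln\frac{\sigma(t)}{\sigma(\varphi_i^*)}\,dt$$
is nonnegative, and its derivative along $V_S$ is $\ln(p_S/P(S))$. On $(0,1]$ we have $|\ln p-\ln p'|\ge|p-p'|$. So $G$ decreases by at least $\varepsilon/2$ per unit of corrective volume, which bounds that volume. ∎

### A.5 Proof for Subsection 5.4

**Proof of Theorem 8.** Let $\theta_S=\ln(p_S/(1-p_S))$. For each $\mathcal A\subseteq\mathcal S$, the Jacobian of $\theta_{\mathcal A}=(\theta_S)_{S\in\mathcal A}$ has locally constant rank on an open dense set, because rank is lower semicontinuous and bounded. Intersect these finitely many sets with $O$, and let $\varphi$ lie in the intersection.

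Apply Definition 5 to the vectors
$$v_S=\big(\nabla\theta_S(\varphi),\nabla^2\theta_S(\varphi)\big)\in\mathbb R^{d+d^2}.$$
We obtain $P$ and $u$. Let $\mathcal A$ be the support of $u$. On $\mathcal A$, the difference $P(S)-p_S(\varphi)$ has the sign of $u_S$, and its magnitude exceeds $1/2-2\gamma$. Put
$$\lambda_S=\frac{u_S}{P(S)-p_S(\varphi)}>0\quad(S\in\mathcal A),$$
and $\lambda_S=0$ elsewhere. Rescale $u$ so that these rates sum to one.

For $\varphi'$ near $\varphi$, let $\Delta=\theta_{\mathcal A}(\varphi')-\theta_{\mathcal A}(\varphi)$. We have $\mathrm{CE}(P(S),p_S)=\ln(1+e^{\theta_S})-P(S)\theta_S$. Expanding in $\Delta$ gives
$$\mathcal L(\varphi')-\mathcal L(\varphi)=-\langle u,\Delta\rangle+\frac12\sum_{S\in\mathcal A}\lambda_Sp_S(\varphi)\big(1-p_S(\varphi)\big)\Delta_S^2+o(\|\Delta\|^2).\tag{8}$$

By the constant rank theorem, $\theta_{\mathcal A}$ is a coordinate projection in suitable local $C^1$ charts. Hence there is a point $\varphi''$ with
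$$\theta_{\mathcal A}(\varphi'')=\theta_{\mathcal A}(\varphi'),\qquad\|\varphi''-\varphi\|=O(\|\Delta\|).$$
By the choice of $u$, the function $\sum_Su_S\theta_S$ has zero gradient and zero Hessian at $\varphi$. Evaluating it at $\varphi''$ shows that $\langle u,\Delta\rangle=o(\|\Delta\|^2)$.

The positive definite quadratic term therefore dominates in (8), and $\mathcal L(\varphi')\ge\mathcal L(\varphi)$ for all $\varphi'$ near $\varphi$. ∎
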